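\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}

\newcommand{\Pos}{\mathsf{Pos}}
\newcommand{\Fin}{\mathsf{Fin}}
\newcommand{\Str}{\mathsf{Str}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Inf}{\mathit{Inf}}
\newcommand{\Buchi}{\mathop{\mathrm{B\ddot{u}chi}}\nolimits}
\newcommand{\Muller}{\mathop{\mathrm{Muller}}\nolimits}
\newcommand{\VPCKR}{\mathit{VPCKR}}
\newcommand{\VPNash}{\mathit{VPNash}}
\newcommand{\classPi}{\mathrm{\Pi}^{\mathsf{P}}}
\newcommand{\classSigma}{\mathrm{\Sigma}^{\mathsf{P}}}
\newcommand{\coNEXPNP}{\mathrm{coNEXP}^{\mathrm{NP}}}
\newcommand{\balpha}{{\bm\alpha}}
\newcommand{\bsigma}{{\bm\sigma}}
\newcommand{\bs}{{\bm s}}
\newcommand{\Tpl}[1]{\langle{#1}\rangle}

\title{The Complexity of Verification with Common Knowledge of Rationality for Graph Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Complexity of Verification with Common Knowledge of Rationality}
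\institute{}

\begin{document}
\maketitle

\begin{abstract}
Rational verification asks whether a system meets its specification whenever its agents act rationally.
Nakanishi, Takata and Seki formulated this problem for graph games in terms of common knowledge of rationality.
For positional strategies and Muller objectives given by Boolean formulas, they showed that it is $\classSigma_2$-hard and in $\coNEXPNP$.
We prove that it is EXPTIME-complete.
The lower bound already holds for two players with B\"uchi objectives and a B\"uchi specification, and in this case the smallest epistemic model refuting the specification can have exponentially many worlds.
For Muller objectives, we also show that the positional problem is $\classPi_2$-complete when the number of worlds is bounded by a fixed polynomial, and that the problem for arbitrary or finite-memory strategies is PSPACE-complete.
\end{abstract}

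\section{Introduction}

A system made of several agents can be described as a game on a finite graph, where each agent is a player with her own objective.
Some executions of such a system never occur, because some player would have to act against her interest to produce them.
\emph{Rational verification} (RV) therefore checks the specification only on the executions that rational players may produce.
The answer, and the cost of computing it, depend on what is meant by rational.

The usual choice is Nash equilibrium (NE), which treats each player as if she knew the strategies of the others.
Nakanishi, Takata and Seki~\cite{NTS24} proposed to use \emph{common knowledge of rationality} (CKR) instead.
Here a player regards several worlds as possible.
She is rational if no other strategy is at least as good in all of these worlds and better in one of them.
The problem $\VPCKR_S$ asks whether the specification is satisfied in every world of every epistemic model where CKR holds, with strategies taken from a class $S$.
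Objectives and specifications are Muller conditions given by Boolean formulas.
For the class $\Pos$ of positional strategies, it is shown in~\cite{NTS24} that $\VPCKR_\Pos$ is $\classSigma_2$-hard and belongs to $\coNEXPNP$.

In this paper, we close this gap by proving that $\VPCKR_\Pos$ is EXPTIME-complete.
The upper bound follows easily from a known elimination procedure, and our main contribution is the lower bound.
It needs only two players, a B\"uchi objective with four target vertices for each of them, and a B\"uchi specification.
Thus the hardness comes neither from the number of players nor from the succinctness of Boolean formulas.
For comparison, RV for positional NE with B\"uchi objectives is in coNP, since a profitable deviation can be found by graph search.

The idea of the reduction is the following.
Suppose that a player loses although she could win by deviating.
To be rational, she must regard as possible another world, in which her strategy wins and the deviation loses.
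We design an arena where, in that other world, her opponent is in the same situation, and the opponent's strategy encodes the next configuration of an alternating Turing machine.
An epistemic model for CKR then has to contain a whole accepting computation.

\subsection*{Related work}

The closest work is~\cite{NTS24}, from which we take the framework.
We are not aware of any later improvement of its bounds.
Rational synthesis and RV based on NE are studied in, e.g., \cite{Um08,CFGR16,GNPW23}.

The elimination procedure mentioned above is the iterated deletion of inferior profiles.
It is due to Stalnaker~\cite{St94}; see Bonanno and Nehring~\cite{BN98} and Bonanno~\cite{Bo15} for its epistemic characterization, which is also used in~\cite{NTS24}.
Our Lemma~\ref{lem:support} is a form of this characterization.
The papers \cite{St94,BN98} also compare the resulting outcomes with those of NE in finite games of perfect information.
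FayazBakhsh and Fazli~\cite{FF26} use a similar fixed point over sets of profiles for normal form games in which players observe each other along a network.

The complexity of iterated elimination of dominated \emph{strategies} has been studied for normal form games~\cite{Pa09,BFH10}, and by Brenguier, Raskin and Sassolas~\cite{BRS14} for graph games with arbitrary strategies.
These procedures delete whole strategies rather than single profiles, and they do not characterize the notion of CKR considered here.

\subsection*{Outline}

Sections~\ref{sec:game} and~\ref{sec:model} recall the definitions and reformulate CKR in terms of sets of strategy profiles.
Section~\ref{sec:vp} proves the results in Table~\ref{tab:results}.
There, $\Str$ and $\Fin$ stand for arbitrary and finite-memory strategies, and $\VPCKR_{\pi,\Pos}$ is the variant in which a fixed polynomial $\pi$ bounds the number of worlds.
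Section~\ref{sec:conclusion} lists some remaining questions.

\begin{table}[t]
\caption{Previous and new bounds for Muller objectives given by formulas}
\label{tab:results}
\centering
\small
\begin{tabular}{|l|l|l|}
\hline
Problem & Bounds in \cite{NTS24} & This paper\\
\hline
$\VPCKR_\Pos$ & $\classSigma_2$-hard, in $\coNEXPNP$ & EXPTIME-complete (Thm.~\ref{th:main})\\
$\VPCKR_{\pi,\Pos}$ & coNP-hard, in $\classPi_2$ & $\classPi_2$-complete (Thm.~\ref{th:bounded})\\
$\VPCKR_\Str$, $\VPCKR_\Fin$ & none & PSPACE-complete (Thm.~\ref{th:str})\\
\hline
\end{tabular}
\end{table}

\section{Graph Game}\label{sec:game}

\paragraph{Game arena}
A \emph{game arena} $G=(P,V,(V_p)_{p\in P},v_0,\Delta)$ consists of a finite set $P$ of players, a finite directed graph $(V,\Delta)$ in which every vertex has a successor, a partition $(V_p)_{p\in P}$ of $V$, and an initial vertex $v_0$.
Player $p$ \emph{owns} the vertices in $V_p$.
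A \emph{play} is an infinite path from $v_0$ and a \emph{history} is a finite one.
We write $\Inf(\rho)$ for the set of vertices that occur infinitely often in a play $\rho$.

\paragraph{Strategy}
A \emph{strategy} of $p$ maps each history ending in a vertex $v\in V_p$ to a successor of $v$.
It has \emph{finite memory} if a finite Mealy machine computes it.
It is \emph{positional} if its value depends only on $v$, and we then treat it as a map on $V_p$.
A \emph{profile} $\bs=(s_p)_{p\in P}$ has one strategy for each player and determines a play $\out(\bs)$, its \emph{outcome}.
Replacing $s_p$ by $t$ gives the profile $\bs[p\mapsto t]$.
Similarly, $s[v\mapsto v']$ is the positional strategy $s$ with its value at $v$ changed to $v'$.
The sets of all profiles, finite-memory profiles and positional profiles are $\Str$, $\Fin$ and $\Pos$.
If $S$ is one of them, $S_p$ is the corresponding set of strategies of $p$.

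The outcome of a positional profile visits no new vertex after its first repetition of a vertex.
In particular, if it returns to $v_0$, then it repeats one simple cycle through $v_0$ forever.
We use this fact throughout.

\paragraph{Objective}
For $U\subseteq V$, let $\Buchi(U)$ be the set of plays $\rho$ with $\Inf(\rho)\cap U\neq\varnothing$.
For a Boolean formula $\varphi$ over $V$, let $\Muller(\varphi)$ be the set of plays $\rho$ such that $\varphi$ holds when exactly the variables in $\Inf(\rho)$ are true.
B\"uchi objectives are the special case of disjunctions of vertices.
Given an \emph{objective profile} $\balpha=(O_p)_{p\in P}$, player $p$ \emph{wins} under $\bs$ if $\out(\bs)\in O_p$, and \emph{loses} otherwise.
For a positional profile this is decidable in polynomial time.

\paragraph{Nash equilibrium}
A strategy $t\in S_p$ is a \emph{profitable deviation} of $p$ from $\bs\in S$ if $p$ loses under $\bs$ and wins under $\bs[p\mapsto t]$.
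A profile from which no player has a profitable deviation is an \emph{NE} in $S$.

\section{Epistemic Model}\label{sec:model}

Fix $G$, $\balpha$ and $S\in\{\Pos,\Fin,\Str\}$.
The next two definitions are those of~\cite{NTS24}, with $\Fin$ allowed as an additional class.

\paragraph{Epistemic model and rationality}

\begin{definition}
An \emph{epistemic model} $(W,(R_p)_{p\in P},\bsigma)$ consists of a finite set $W$ of worlds, an equivalence relation $R_p$ on $W$ for each player, and a map $\bsigma=(\sigma_p)_{p\in P}\colon W\to S$ such that $\sigma_p$ is constant on each class $R_p(w)$.
\end{definition}

\begin{definition}\label{def:rat}
Player $p$ is \emph{rational} in a world $w$ if no $t\in S_p$ satisfies both of the following conditions.
\begin{enumerate}
\item For all $w'\in R_p(w)$, if $p$ wins under $\bsigma(w')$, then she wins under $\bsigma(w')[p\mapsto t]$.
\item For some $w'\in R_p(w)$, $t$ is a profitable deviation of $p$ from $\bsigma(w')$.
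\end{enumerate}
Let $R^+$ be the transitive closure of $\bigcup_{p}R_p$.
We say that \emph{CKR holds} in $w$ if all players are rational in all worlds of $R^+(w)$.
\end{definition}

A model \emph{witnesses} a profile $\bs$ if CKR holds in some world $w$ with $\bsigma(w)=\bs$.
Let $T_{G,\balpha,S}$ be the set of profiles witnessed by some model.

\paragraph{Restriction of epistemic models}
In~\cite{NTS24}, models of polynomial size are also considered.
To make this restriction precise, we fix an arbitrary polynomial $\pi$ with positive integer coefficients.
Let $T_{\pi,G,\balpha,S}$ be the set of profiles witnessed by a model with at most $\pi(|G|)$ worlds.

\paragraph{Characterization of common knowledge of rationality}

\begin{definition}
Let $t$ be a profitable deviation of $p$ from $\bs$.
A profile $\bs'$ \emph{refutes} this deviation if $s'_p=s_p$, player $p$ wins under $\bs'$, and she loses under $\bs'[p\mapsto t]$.
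A set $X\subseteq S$ is \emph{self-supporting} if every profitable deviation from a member of $X$ is refuted by a member of $X$.
\end{definition}

\begin{lemma}\label{lem:support}
A profile is witnessed by a model with at most $m$ worlds if and only if it belongs to a self-supporting set with at most $m$ elements.
\end{lemma}

\begin{proof}
($\Longrightarrow$)
Suppose that CKR holds in $w$, and let $X=\bsigma(R^+(w))$, which contains $\bsigma(w)$.
Let $t$ be a profitable deviation of $p$ from $\bsigma(u)$ with $u\in R^+(w)$.
Then $t$ satisfies condition~2 of Definition~\ref{def:rat} at $u$.
Since $p$ is rational in $u$, condition~1 fails for some $u'\in R_p(u)$.
The profile $\bsigma(u')\in X$ refutes the deviation.

($\Longleftarrow$)
Given a finite self-supporting set $X$, take $W=X$, let $\bsigma$ be the identity, and let $R_p$ relate the profiles with the same strategy of $p$.
If $t$ satisfies condition~2 at $w$ through $w'$, then a refuting profile lies in $R_p(w')=R_p(w)$ and violates condition~1.
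Hence all players are rational in all worlds.
\qed
\end{proof}

In particular, every NE is witnessed by a model with one world.

\section{Verification Problems with Common Knowledge of Rationality}\label{sec:vp}

\begin{problem}[\cite{NTS24}]
An instance $\Tpl{G,\balpha,O}$ consists of an arena $G$, a profile $\balpha$ of Muller objectives and a Muller objective $O$, called the specification. Let
\begin{align*}
\VPCKR_S&=\{\Tpl{G,\balpha,O}\mid \out(\bs)\in O\text{ for all }\bs\in T_{G,\balpha,S}\},\\
\VPCKR_{\pi,S}&=\{\Tpl{G,\balpha,O}\mid \out(\bs)\in O\text{ for all }\bs\in T_{\pi,G,\balpha,S}\},\\
\VPNash_S&=\{\Tpl{G,\balpha,O}\mid \out(\bs)\in O\text{ for all NE $\bs$ in $S$}\}.
\end{align*}
\end{problem}

Clearly $\VPCKR_S\subseteq\VPCKR_{\pi,S}\subseteq\VPNash_S$.
We first treat two cases with short proofs, and then turn to $\VPCKR_\Pos$.

\paragraph{Strategies with memory}
We use two known results.
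The first is that $\VPNash_\Str$ is PSPACE-complete (\cite[Proposition~1]{NTS24}, based on~\cite{CFGR16}).
The second is finite-memory determinacy~\cite{BL69}: for each player $p$ with a Muller objective, there is a set $U_p\subseteq V$ such that $p$ can force a win from every vertex in $U_p$, and the other players together can force her to lose from every other vertex, in both cases with finite memory.
The next proof combines the standard description of NE outcomes by punishment (see, e.g., \cite{Um08}) with the argument of \cite[Lemma~2]{NTS24}, applied after an arbitrary history.

\begin{theorem}\label{th:str}
For $S\in\{\Fin,\Str\}$, we have $\VPCKR_S=\VPCKR_{\pi,S}=\VPNash_\Str$.
Hence these problems are PSPACE-complete.
\end{theorem}

\begin{proof}
Call a play \emph{stable} if it avoids $U_p$ for every player $p$ who loses it.

First, the outcome of every $\bs\in T_{G,\balpha,S}$ is stable.
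Otherwise it has a prefix $h$ ending in $U_p$ for some loser $p$.
Let $t\in S_p$ behave like $s_p$, except that it switches to a winning strategy once the history $h$ has occurred.
This is a profitable deviation.
Against any strategies of the others, $t$ either wins or produces the same play as $s_p$.
So the deviation cannot be refuted, contrary to Lemma~\ref{lem:support}.

Second, suppose that some stable play violates $O$.
There is an ultimately periodic play $\rho$ with the same set $\Inf$ that visits no additional vertex.
It is also stable and violates $O$.
Let all players follow $\rho$, and if the first player to leave $\rho$ is a loser $p$ of $\rho$, let the others force her to lose.
They can do so, because a vertex of $V_p\setminus U_p$ has no successor in $U_p$.
This profile has finite memory and outcome $\rho$, and it is an NE in both $\Fin$ and $\Str$.

Since every NE in $S$ belongs to $T_{\pi,G,\balpha,S}\subseteq T_{G,\balpha,S}$, each problem in the statement asks whether all stable plays belong to $O$.
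\qed
\end{proof}

\paragraph{Models of polynomial size}
We add one losing move to the arena used in \cite[Lemma~3]{NTS24}.

\begin{theorem}\label{th:bounded}
For every fixed $\pi$, $\VPCKR_{\pi,\Pos}$ is $\classPi_2$-complete.
It is $\classPi_2$-hard already for two players with Muller objectives.
\end{theorem}

\begin{proof}
Membership is proved in~\cite{NTS24}: one guesses a model witnessing a violation of $O$ and checks CKR in coNP.

For hardness, let $\varphi=\forall x_1\ldots x_k\,\exists x_{k+1}\ldots x_m\,\psi$ be a quantified Boolean formula.
The arena has vertices $v_0$, $\bot$ and $v_i,x_i,\overline{x_i}$ for $1\le i\le m$.
The successors of $v_0$ are $v_1$ and $\bot$, and $\bot$ has only a self-loop.
The successors of $v_i$ are $x_i$ and $\overline{x_i}$, and both lead to $v_{i+1}$, where $v_{m+1}=v_1$.
Player $A$ owns $v_1,\ldots,v_k$ and wins every play.
Player $E$ owns the other vertices and has the objective $\Muller(v_1\wedge\psi)$.
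Let $O=\Buchi(\{v_1\})$.
A positional profile $\bs$ violates $O$ exactly when $s_E(v_0)=\bot$.

Suppose that $\varphi$ is true.
Then $E$ has a profitable deviation from every such profile.
It cannot be refuted, because $s_E$ never wins.
By Lemma~\ref{lem:support}, the instance is in $\VPCKR_{\pi,\Pos}$.
Suppose that $\varphi$ is false.
Let $A$ play an assignment that has no extension satisfying $\psi$, and let $s_E(v_0)=\bot$.
This is an NE violating $O$, so the instance is not in $\VPCKR_{\pi,\Pos}$.
\qed
\end{proof}

\paragraph{An auxiliary problem}
For the lower bound on $\VPCKR_\Pos$, we first express alternating computation by constraints on pairs of symbols.

\begin{problem}\label{prob:closed}
An instance of the \emph{closed set problem} consists of
\begin{itemize}
\item pairwise disjoint finite sets $D_0,\ldots,D_n$ with union $D$, where $n\ge1$, $D_0=\{0,1\}$ and $|D_n|\ge2$,
\item a relation $N\subseteq(D\setminus D_0)\times D$, and
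\item an element $z^*$ of $D_0\times\cdots\times D_n$.
\end{itemize}
The elements of this product are called \emph{vectors}.
A vector $z'$ \emph{follows} $z$ if $(z'_i,z_j)\notin N$ for all $1\le i\le n$ and $0\le j\le n$.
A set $Z$ of vectors is \emph{closed} if, for all $z\in Z$ and $b\in\{0,1\}$, some $z'\in Z$ with $z'_0=b$ follows $z$.
The instance is \emph{positive} if some closed set contains $z^*$.
\end{problem}

By~\cite{CKS81}, for every polynomial $\ell(k)\ge k$, alternating space $O(\ell)$ equals deterministic time $2^{O(\ell)}$.
As usual, we may assume that an alternating machine has one tape, has at most two moves in each configuration, starts with a deterministic step, and halts on every computation path.

\begin{lemma}\label{lem:closed}
Fix such a machine $\mathcal A$ that stays within $\ell=\ell(|w|)$ cells on input $w$, for a polynomial $\ell$.
From $w$ one can compute in polynomial time an instance of Problem~\ref{prob:closed} with $|D|+|N|=O(\ell)$ that is positive if and only if $\mathcal A$ accepts $w$.
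If $\mathcal A$ is deterministic and runs for $m$ steps on $w$, then every closed set containing $z^*$ has at least $m$ elements.
\end{lemma}

\begin{proof}
Write configurations as words $\gamma\in\Gamma^\ell$, with the state attached to the scanned letter, and put $\gamma_0=\gamma_{\ell+1}=\#$.
For bits $b,b'$, let $\mathit{next}(\gamma,b,b')$ be the successor of $\gamma$ selected by $b$ if $\gamma$ is universal and by $b'$ if it is existential.
If $\gamma$ is halting, let it be $\gamma$ itself.
There is a fixed function $\theta$ such that the $i$-th letter of $\mathit{next}(\gamma,b,b')$ is $\theta(b,b',\gamma_{i-1},\gamma_i,\gamma_{i+1})$ for every reachable $\gamma$.
Call a reachable configuration \emph{good} if $\mathcal A$ accepts from it.
Thus $\gamma$ is good if and only if for every $b$ there is $b'$ such that $\mathit{next}(\gamma,b,b')$ is good.

Let $n=\ell+1$ and let $D_n=\{\bar0,\bar1\}$ be a second copy of the bits.
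For $1\le i\le\ell$, the set $D_i$ has the following elements, each with a \emph{value} in $\Gamma$.
\begin{itemize}
\item A symbol $\iota_i$, whose value is the $i$-th letter of the initial configuration.
We put $(\iota_i,0)$ and $(\iota_i,1)$ into $N$.
\item The tuples $x=(i,b,b',A_{-1},A_0,A_1)$ whose value $\theta(b,b',A_{-1},A_0,A_1)$ does not carry the rejecting state.
Here $A_j=\#$ if $i+j\in\{0,\ell+1\}$, and $A_j\in\Gamma$ otherwise.
We put into $N$ the pairs $(x,1-b)$ and $(x,\overline{1-b'})$.
We also put in $(x,x')$ whenever $j\in\{-1,0,1\}$, $1\le i+j\le\ell$, and $x'\in D_{i+j}$ has a value different from $A_j$.
\end{itemize}
Let $z^*=(0,\iota_1,\ldots,\iota_\ell,\bar0)$.
The size bound is clear.

For a vector $z$, let $\gamma(z)$ be the word of values of $z_1,\ldots,z_\ell$.
Suppose that $\gamma(z)$ is a reachable configuration, and let $\gamma^+(z)=\mathit{next}(\gamma(z),z_0,z_n)$.
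Then $z'$ follows $z$ if and only if each $z'_i$ with $1\le i\le\ell$ is the tuple recording the two bits of $z$ and the letters $i-1$, $i$, $i+1$ of $\gamma(z)$.
So no vector follows $z$ if $\gamma^+(z)$ is in the rejecting state.
Otherwise exactly one vector $z'$ follows $z$ for each choice of $z'_0$ and $z'_n$, and it satisfies $\gamma(z')=\gamma^+(z)$.

It follows that the vectors $z$ with $\gamma(z)$ reachable and $\gamma^+(z)$ good form a closed set.
Conversely, let $z$ belong to a closed set $Z$, with $\gamma(z)$ reachable and $\gamma^+(z)$ not good.
Since some vector follows $z$, the configuration $\gamma^+(z)$ is not halting.
Choose $b$ such that $\mathit{next}(\gamma^+(z),b,b')$ is good for neither $b'$, and let $z'\in Z$ follow $z$ with $z'_0=b$.
Then $\gamma^+(z')$ is not good.
Repeating this yields an infinite computation path, which is impossible.
So the instance is positive if and only if $\gamma^+(z^*)$ is good.
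As the first step is deterministic, this means that $\mathcal A$ accepts $w$.

Finally, if $\mathcal A$ is deterministic, a closed set containing $z^*$ contains a vector for each configuration of the run, and these configurations are distinct.
\qed
\end{proof}

\paragraph{Construction of the game}
Fix an instance of Problem~\ref{prob:closed}.
We construct $\Tpl{G,\balpha,O}$ with $P=\{0,1\}$.
From now on all strategies are positional.
In the construction and its analysis, $q$ always denotes $1-p$, and $\Tpl{s,s'}$ is the profile formed by strategies $s$ and $s'$ of the two players, in either order.

\begin{table}[t]
\caption{The arena $G$. Here $p,b,c,h\in\{0,1\}$, $q=1-p$, $1\le i\le n$, $x\in D_i$, and $u_p^{n+1}$ stands for $g_p$.}
\label{tab:arena}
\centering
\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l|l|c|p{6.6cm}|}
\hline
Name & Vertex & Owner & Successors\\
\hline
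 & $v_0$ & $0$ & $\mu_0$, all doors of player $1$\\
door & $d_1(b,c)$ & $1$ & $y_1^b$, $\bot$, $\mu_1$, all doors of player $0$\\
door & $d_0(b,c)$ & $0$ & $y_0^b$, $\bot$\\
probe & $y_p^b$ & $p$ & $e_q(b,0)$, $e_q(b,1)$, $r$\\
\hline
mark with label $b$ & $e_p(b,h)$ & $p$ & $u_p^1$, $\bot$\\
 & $u_p^i$ & $p$ & $a_p(x')$ for all $x'\in D_i$\\
test & $a_p(x)$ & $p$ & $m_p(x)$, $\kappa_q$, all marks of $q$ whose label $x'$ satisfies $(x,x')\in N$\\
mark with label $x$ & $m_p(x)$ & $p$ & $u_p^{i+1}$, $\bot$\\
 & $g_p$ & $p$ & $\tau_q$, $f_p$\\
\hline
 & $f_p$ & $p$ & $y_p^0$, $y_p^1$\\
 & $\kappa_p$ & $p$ & $v_0$, $\bot$\\
 & $\mu_0$ & $0$ & $\nu$, all tests of player $1$\\
 & $\nu$ & $1$ & $\mu_1$, $\bot$\\
 & $\mu_1$ & $1$ & $\kappa_0$, all tests of player $0$\\
 & $r$, $\tau_1$ & $0$ & $v_0$\\
 & $\bot$, $\tau_0$ & $0$ & the vertex itself\\
\hline
\end{tabular}
\end{table}

The arena is given in Table~\ref{tab:arena}.
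It has $O(|D|+|N|)$ edges.
The objective of $p$ is $\Buchi(F_p)$, where
\[
F_p=\{\tau_p,\ f_p,\ \mu_p,\ \kappa_q\}.
\]
In particular, both players lose a play that visits $\bot$.

The vertices of $p$ in the middle block of the table form her \emph{track}, which is acyclic.
A vector $z$ and a bit $h$ determine a path through the track to $\tau_q$:
\[
\lambda_p(z,h)=e_p(z_0,h)\ \ u_p^1\,a_p(z_1)\,m_p(z_1)\ \cdots\ u_p^n\,a_p(z_n)\,m_p(z_n)\ \ g_p\ \tau_q .
\]
Consider the cycle
\[
C=v_0\ \ d_1(z^*_0,0)\ \ y_1^{z^*_0}\ \ \lambda_0(z^*,0),
\]
which is closed by the edge from $\tau_1$ to $v_0$.
The specification is $O=\Buchi(U)$, where $U$ is the set of vertices not on $C$.
Each vertex of $C$ has exactly one successor on $C$.
Therefore
\begin{equation}\label{eq:spec}
\text{for every }\bs\in\Pos,\qquad \out(\bs)\notin O\iff\out(\bs)=C^\omega .
\end{equation}

The parts of the arena have the following roles.
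A player $p$ who follows $\lambda_p(z,h)$ loses, and she could win by closing a cycle through $f_p$, $y_p^b$ and $r$.
To refute this deviation, her opponent has to follow some $\lambda_q(z',h')$ with $z'_0=b$.
The edges from tests to marks of the other player then force $z'$ to follow $z$.
The vertices $\mu_p$, $\kappa_p$, $\nu$ and the duplicates indexed by $c$ and $h$ allow all other deviations to be refuted.

\begin{definition}
A strategy $s$ of $p$ \emph{stores} $(z,h)$ if it follows the path $\lambda_p(z,h)$ and, in the case $p=0$, also satisfies $s(v_0)\ne\mu_0$.
The vertices of $\lambda_p(z,h)$ other than $\tau_q$ are then called \emph{live}.
\end{definition}

\begin{lemma}\label{lem:live}
Let a strategy $s$ of $p$ store $(z,h)$, and let $\rho=\out\Tpl{s,s'}$ for any strategy $s'$ of $q$.
\begin{enumerate}
\item[(a)] If $\rho$ visits a live vertex, then $q$ wins and $p$ loses.
\item[(b)] If $\rho$ visits a mark of $p$, then $p$ loses.
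\end{enumerate}
\end{lemma}

\begin{proof}
(a) The play reaches $\tau_q$.
If $p=1$, it stays in $\tau_0\in F_0\setminus F_1$.
If $p=0$, it repeats a simple cycle through $v_0$ and $\tau_1$, so player $1$ wins.
This cycle avoids $F_0$.
Indeed, $\tau_0$ is a sink; the successors of $\kappa_1$ are $v_0$ and $\bot$; and the only predecessors of $f_0$ and $\mu_0$ are $g_0$ and $v_0$ respectively, where $s$ chooses otherwise.

(b) Every successor of a mark of $p$ is $\bot$ or live.
\qed
\end{proof}

\paragraph{From self-supporting sets to closed sets}
A profile \emph{displays} a vector $z$ for $p$ if its outcome begins with $v_0$, then one or more doors, then $y_q^{z_0}$, and then $\lambda_p(z,h)$ for some $h$.
In this case the strategy of $p$ stores $(z,h)$.
A profile displays at most one vector.

\begin{lemma}\label{lem:sound}
If a self-supporting set $X\subseteq\Pos$ contains a profile whose outcome is not in $O$, then $z^*$ belongs to a closed set with at most $|X|$ elements.
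\end{lemma}

\begin{proof}
Let $Z$ be the set of vectors displayed, for either player, by members of $X$.
Then $|Z|\le|X|$, and $z^*\in Z$ by~(\ref{eq:spec}).
We show that $Z$ is closed.
Let $\Tpl{s,s'}\in X$ display $z$ for $p$, where $s$ is the strategy of $p$, and let $b\in\{0,1\}$.
Define
\[
t=s[g_p\mapsto f_p,\ f_p\mapsto y_p^b,\ y_p^b\mapsto r],\qquad K=\{g_p,f_p,y_p^b\}.
\]
If $g_p$ is the first vertex of $K$ on an outcome of $t$, then that outcome repeats a cycle through $v_0$ and $f_p$, and $p$ wins.
This applies to $\Tpl{t,s'}$, while $p$ loses under $\Tpl{s,s'}$ by Lemma~\ref{lem:live}(a).
So $t$ is a profitable deviation, and some $\Tpl{s,s''}\in X$ refutes it.
Let $\rho=\out\Tpl{s,s''}$, a play won by $p$.

We first determine the beginning of $\rho$.
The plays $\rho$ and $\out\Tpl{t,s''}$ are different.
Hence they visit $K$, and they agree up to their first vertex in $K$.
This vertex is not $g_p$, since $t$ loses against $s''$.
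It is not $f_p$, whose only predecessor is $g_p$.
So it is $y_p^b$, and it is reached from a door.
Every predecessor of a door is $v_0$ or a door.
Thus $\rho$ begins with $v_0$, one or more doors, and $y_p^b$.

Neither this prefix nor the track of $q$ contains a vertex of $F_p$.
As $p$ wins, the next vertex is not $r$.
So it is $e_q(b,h')$ for some $h'$, and $\rho$ runs along the track of $q$ until it leaves the track.
Apart from the edge from $g_q$ to $\tau_p$, there are four ways to leave, and $p$ loses in each of them.
\begin{itemize}
\item The play moves to $\bot$.
\item It moves from a test to a mark of $p$. Then Lemma~\ref{lem:live}(b) applies.
\item It moves from a test to $\kappa_p$. It then goes to $\bot$, or returns to $v_0$ without having visited $F_p$.
\item It moves from $g_q$ to $f_q$ and on to a probe of $q$. It then goes to a mark of $p$, or returns to $v_0$ through $r$ without having visited $F_p$.
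\end{itemize}
Hence $\rho$ continues after $y_p^b$ with $\lambda_q(z',h')$ for some $z'$ with $z'_0=b$.
So $\Tpl{s,s''}$ displays $z'$ for $q$.
In particular, $z'\in Z$ and $s''$ stores $(z',h')$.

It remains to show that $z'$ follows $z$.
Suppose that $(z'_i,z_j)\in N$.
Then $a_q(z'_i)$ has an edge to the live mark $v$ of $p$ with label $z_j$.
Let $t'=s''[a_q(z'_i)\mapsto v]$.
The outcome of $\Tpl{s,t'}$ visits $v$.
By Lemma~\ref{lem:live}(a), applied to $s$ and to $s''$, player $q$ wins under $\Tpl{s,t'}$ and loses under $\Tpl{s,s''}$.
So $t'$ is a profitable deviation from a member of $X$.
By the same lemma, every outcome of $s''$ that $q$ wins avoids her live vertex $a_q(z'_i)$, and is therefore unchanged when $s''$ is replaced by $t'$.
Thus no profile refutes $t'$, a contradiction.
\qed
\end{proof}

\paragraph{From closed sets to self-supporting sets}

\begin{lemma}\label{lem:complete}
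If $z^*$ belongs to a closed set, then some self-supporting set $X\subseteq\Pos$ contains a profile whose outcome is not in $O$.
\end{lemma}

\begin{proof}
Let $Z$ be a closed set containing $z^*$.
Call a strategy $s$ of $p$ \emph{canonical} with parameters $(z,h,k,c)\in Z\times\{0,1\}^3$ if the following conditions hold for both $b\in\{0,1\}$.
\begin{description}
\item[(C1)] $s$ stores $(z,h)$. It maps the non-live marks of $p$ to $\bot$ and the non-live tests of $p$ to $\kappa_q$.
\item[(C2)] $s(d_p(b,c))=y_p^b$, $s(y_p^b)=e_q(b,k)$ and $s(\kappa_p)=\bot$.
\item[(C3)] If $p=0$, then $s(d_0(b,1-c))=\bot$. If $p=1$, then $s(\nu)=\mu_1$ and $s(\mu_1)=\kappa_0$.
\end{description}
These conditions leave player $0$ free to choose any door of player $1$ at $v_0$, and player $1$ free to choose any successor at $d_1(b,1-c)$.
A strategy of $q$ \emph{blocks} $s$, with these parameters, if it maps the following vertices to $\bot$: the vertex $\kappa_q$, the marks $e_q(0,k)$ and $e_q(1,k)$, and every mark of $q$ that is a successor of a live test of $p$.

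Let $X$ consist of
\begin{itemize}
\item all profiles under which both players win, and
\item all profiles in which one player uses a canonical strategy, and the other player blocks it and wins.
\end{itemize}
Take a canonical strategy of player $0$ with parameters $(z^*,0,0,0)$ that maps $v_0$ to $d_1(z^*_0,0)$.
Let player $1$ follow $C$ and map $\kappa_1$ and all her marks to $\bot$.
The outcome is $C^\omega$, which player $1$ wins.
So this profile is in $X$, and its outcome is not in $O$.

We show that $X$ is self-supporting.
Let $t$ be a profitable deviation of $p$ from $\Tpl{s,s'}\in X$, where $s$ is the strategy of $p$.
Since $p$ loses, $s$ is canonical with some parameters $(z,h,k,c)$ and $s'$ blocks it.
We claim that at least one of the following holds.
\begin{description}
\item[(A)] Either $p=0$ and $t(v_0)\ne s(v_0)$, or $p=1$ and $t(\mu_1)\ne\kappa_0$.
\item[(B)] $t(a)$ is a mark of $q$ for some non-live test $a$ of $p$.
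\item[(C)] $t(y_p^b)\ne s(y_p^b)$ for some $b$.
\end{description}
Suppose that all three fail, and let $\rho=\out\Tpl{t,s'}$.
As $p$ wins, $\rho$ avoids $\bot$.
Since $s'$ blocks $s$ and (C) fails, $\rho$ avoids $\kappa_q$ and the probes of $p$, and hence also $f_p$.
Since (A) fails, it avoids $\mu_p$ too.
So it visits $\tau_p$, and must enter the track of $q$.
Every edge into this track comes from a probe of $p$, from $\mu_p$, or from a test of $p$.
Therefore $\rho$ moves from a test of $p$ to a mark of $q$.
The test is live because (B) fails, so $s'$ maps the mark to $\bot$.
This contradiction proves the claim.

We now find a strategy $s''$ of $q$ such that $\Tpl{s,s''}$ is in $X$ and refutes $t$.
For the first two cases, let $\hat s$ be a strategy of $q$ that maps $\kappa_q$ to $v_0$, each test $a_q(x)$ to $m_q(x)$, and all her marks and doors to $\bot$.
If $q=1$, let it also map $\nu$ to $\bot$.
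Under $\hat s$, every mark and every test of $q$ leads to $\bot$.

\smallskip\noindent
\emph{Case 1: $p=0$, and (A) or (B) holds.}
Let $d=s(v_0)$, a door of player $1$.
If (B) holds, let $a$ be as in (B).
Otherwise let $a$ be any non-live test of player $0$; one exists because $|D_n|\ge2$.
Let $s''=\hat s[d\mapsto\mu_1,\ \mu_1\mapsto a]$.
Then
\[
\out\Tpl{s,s''}=(v_0\,d\,\mu_1\,a\,\kappa_1)^\omega,
\]
which both players win.
If (A) holds, then $t$ moves from $v_0$ to a door other than $d$, or through $\mu_0$ to $\nu$ or to a test of player $1$.
Each of these leads to $\bot$ under $s''$.
If (A) fails, then (B) holds and $\out\Tpl{t,s''}=v_0\,d\,\mu_1\,a\,t(a)\,\bot^\omega$.

\smallskip\noindent
\emph{Case 2: $p=1$, and (A) or (B) holds.}
If (A) holds, let $s''=\hat s[v_0\mapsto\mu_0,\ \mu_0\mapsto\nu]$.
The outcome of $\Tpl{s,s''}$ is $(v_0\,\mu_0\,\nu\,\mu_1\,\kappa_0)^\omega$, which both players win.
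The strategy $t$ moves from $\nu$ to $\bot$, or from $\mu_1$ to a test of player $0$, and loses.
If (B) holds for $a$, let $s''=\hat s[v_0\mapsto\mu_0,\ \mu_0\mapsto a]$.
The outcome of $\Tpl{s,s''}$ is $(v_0\,\mu_0\,a\,\kappa_0)^\omega$, which both players win, and that of $\Tpl{t,s''}$ is $v_0\,\mu_0\,a\,t(a)\,\bot^\omega$.

\smallskip\noindent
\emph{Case 3: (A) fails, and (C) holds for $b$.}
Choose $z'\in Z$ that follows $z$ and has $z'_0=b$.
Let $s''$ be a canonical strategy of $q$ with parameters $(z',k,1-h,c')$, where $c'$ and the free moves are chosen as follows.
\begin{itemize}
\item If $p=0$, write $s(v_0)=d_1(b_1,c_1)$. Take $c'=1-c_1$ and $s''(d_1(b_1,c_1))=d_0(b,c)$.
\item If $p=1$, take $s''(v_0)=d_1(b,c)$. Choose $c'$ so that $t(d_1(b,c))$ is neither $d_0(0,c')$ nor $d_0(1,c')$.
\end{itemize}
The outcome of $\Tpl{s,s''}$ reaches $d_p(b,c)$ and continues with $y_p^b\,\lambda_q(z',k)$.
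So $p$ wins, by Lemma~\ref{lem:live}(a) for $s''$.
Moreover, $s$ blocks $s''$.
Indeed, $s(\kappa_p)=\bot$, and the marks $e_p(0,1-h)$ and $e_p(1,1-h)$ are not live.
A mark of $p$ that is a successor of some $a_q(z'_i)$ has a label $x'$ with $(z'_i,x')\in N$.
As $z'$ follows $z$, this label is not a component of $z$, so that mark is not live either.
By (C1), $s$ maps all these marks to $\bot$.
Hence $\Tpl{s,s''}\in X$.

Since (A) fails, the outcome of $\Tpl{t,s''}$ also reaches $d_p(b,c)$, passing only through $v_0$ and doors.
Player $p$ loses whichever successor $t$ chooses there.
\begin{itemize}
\item If it is $\bot$, this is clear.
\item If it is $y_p^b$, the next vertex is $r$ or $e_q(b,1-k)$, by (C).
The former closes a cycle that avoids $F_p$, and $s''$ maps the latter to $\bot$.
\item If $p=1$ and it is $\mu_1$, the play continues with $\kappa_0$, since (A) fails, and then with $\bot$, by (C2) for $s''$.
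\item If $p=1$ and it is a door of player $0$, then $s''$ maps this door to $\bot$, by (C3) and the choice of $c'$.
\end{itemize}
In all three cases, a member of $X$ refutes $t$.
\qed
\end{proof}

\paragraph{The complexity for positional strategies}

\begin{lemma}\label{lem:hard}
$\VPCKR_\Pos$ is EXPTIME-hard, even for two players with B\"uchi objectives and a B\"uchi specification.
\end{lemma}

\begin{proof}
Problem~\ref{prob:closed} is EXPTIME-hard by Lemma~\ref{lem:closed}.
The game $\Tpl{G,\balpha,O}$ is constructed in polynomial time.
By Lemmas~\ref{lem:support}, \ref{lem:sound} and~\ref{lem:complete}, the instance of Problem~\ref{prob:closed} is positive if and only if $\Tpl{G,\balpha,O}\notin\VPCKR_\Pos$.
The claim follows because EXPTIME is closed under complement.
\qed
\end{proof}

\begin{lemma}\label{lem:upper}
For any number of players and Muller objectives, $\VPCKR_\Pos$ is decidable in time $2^{O(|\Delta|)}$ times a polynomial in the input size.
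\end{lemma}

\begin{proof}
We run the iterated deletion of inferior profiles~\cite{St94,Bo15}.
Start with $X=\Pos$.
As long as some $\bs\in X$ has a profitable deviation that no member of $X$ refutes, delete $\bs$.
By induction, $X$ always contains every self-supporting set, and the final $X$ is self-supporting.
So the final $X$ is $T_{G,\balpha,\Pos}$ by Lemma~\ref{lem:support}, and we check $O$ on its outcomes.

The number $|\Pos|$ is at most the product of the out-degrees, and hence at most $2^{|\Delta|}$.
There are at most $|\Pos|$ deletions.
Finding the next one requires examining at most $|P|\cdot|\Pos|^3$ combinations of a profile, a player, a deviation and a refuting profile, each in polynomial time.
\qed
\end{proof}

\begin{theorem}\label{th:main}
$\VPCKR_\Pos$ is EXPTIME-complete.
It remains so for two players with B\"uchi objectives and a B\"uchi specification.
\end{theorem}

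\begin{proof}
Combine Lemmas~\ref{lem:hard} and~\ref{lem:upper}.
\qed
\end{proof}

With one player no profitable deviation can be refuted, so the problem coincides with $\VPNash_\Pos$, which is in $\classPi_2$~\cite{NTS24}.
Thus two is the least number of players for which Theorem~\ref{th:main} holds, unless $\classPi_2=\mathrm{EXPTIME}$.

Because our arena has linearly many edges, the reduction also shows that the exponent in Lemma~\ref{lem:upper} is optimal up to a constant factor, and it determines how large a counterexample may have to be.

\begin{corollary}\label{cor:size}
Consider positional strategies in two-player games with B\"uchi objectives and a B\"uchi specification.
\begin{enumerate}
\item[(a)] For some $\varepsilon>0$, no deterministic Turing machine decides $\VPCKR_\Pos$ on these instances in time $O(2^{\varepsilon|\Delta|})$.
\item[(b)] For every instance not in $\VPCKR_\Pos$, some model with at most $2^{|\Delta|}$ worlds witnesses a profile violating the specification.
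There is an infinite family of such instances for which every such model has $2^{\Omega(|\Delta|)}$ worlds.
\end{enumerate}
In particular, $\VPCKR_\Pos\subsetneq\VPCKR_{\pi,\Pos}$ for every polynomial $\pi$.
\end{corollary}

\begin{proof}
(a) By the time hierarchy theorem, some language is decidable in time $O(2^{3k})$ but not in time $O(2^k)$, where $k$ is the input length.
It is accepted in alternating linear space.
So our reduction maps inputs of length $k\ge1$ to arenas with at most $Lk$ edges, for a constant $L$.
Take $\varepsilon=1/L$.

(b) The upper bound follows from Lemma~\ref{lem:support} and $|\Pos|\le2^{|\Delta|}$.
For the lower bound, apply the reduction to a deterministic linear-space machine that counts to $2^k$ on inputs of length $k$ and then accepts.
The resulting instance has $O(k)$ edges and is not in $\VPCKR_\Pos$.
By Lemmas~\ref{lem:support}, \ref{lem:closed} and~\ref{lem:sound}, every model witnessing a violation has at least $2^k$ worlds.
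For large $k$ this exceeds $\pi(|G|)$, so the instance is in $\VPCKR_{\pi,\Pos}$.
\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined the complexity of the verification problems with CKR introduced in~\cite{NTS24}, as listed in Table~\ref{tab:results}.
For Muller objectives and arbitrary or finite-memory strategies, CKR and NE lead to the same verification problem.
For positional strategies they do not.
There, reasoning about each other's rationality lets two players with B\"uchi objectives simulate alternating polynomial space, and bounding the number of worlds by a polynomial misses some counterexamples.

The lower bound in Theorem~\ref{th:bounded} uses a Muller objective, and we have not determined the complexity of $\VPCKR_{\pi,\Pos}$ for B\"uchi objectives.
We also have not treated the belief-based variant suggested in~\cite{NTS24}, where the relations $R_p$ need not be reflexive and Lemma~\ref{lem:support} does not apply.

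\end{document}
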